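# ON THE Q-RATE OF CONVERGENCE OF SQUARED SLACK VARIABLE METHODS

Claude

*Autonomous unpublished manuscript*

Newton and secant methods with squared slack variables $y_i$ can be written in terms of the ordinary slacks $z_i=\frac12y_i^2$. Tapia (1980) stated that they are then Q-quadratically and Q-superlinearly convergent, respectively, in $(x,z,\lambda)$. We show that both statements fail at solutions satisfying linear independence, strict complementarity and second order sufficiency.

Q-quadratic convergence fails from almost every nearby start for a nonconvex quadratic program in two variables, and from an open set of starts for an open set of strongly convex ones. Q-superlinear convergence fails for Newton's method on a residual subset of a natural curve of starts for a cubic problem. It fails for every secant update along a trajectory of a $C^\infty$ problem. We prove replacement estimates and show that those for Newton's method are attained. Finally, a slack reset recommended in the same paper lowers the worst-case R-order of Newton's method from $2$ to exactly $\sqrt2$.

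## INTRODUCTION AND PRELIMINARIES

Consider the problem in $R^n$

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)=0\ \ (1\le i\le m),\qquad g_i(x)\le0\ \ (m<i\le p),\tag{1}$$

with Lagrangian $\ell(x,\lambda)=f(x)+\lambda^Tg(x)$. Let $x^*$ be a local solution with multiplier $\lambda^*$, and let $A$ be its set of active inequalities. Throughout, including in every example, the following *standard conditions* hold:

- $f$ and $g$ have Lipschitz second derivatives near $x^*$;
- the gradients of the equalities and active inequalities are linearly independent at $x^*$;
- $\nabla_x^2\ell(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to these gradients;
- $\lambda_i^*>0$ for $i\in A$.

### The Multiplier Update Method:

Replace each inequality by $g_i(x)+\frac12y_i^2=0$. Apply Newton's method to the Lagrange equations, with a matrix $B$ in place of $\nabla_x^2\ell$. Let a bar denote the next iterate, and write $\Delta x=\bar x-x$, $z_i=\frac12y_i^2$ and $\bar y_i=t_iy_i$. The step is

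$$B\Delta x+\nabla_x\ell(x,\bar\lambda)=0,\tag{2}$$

$$g_i(x)+\nabla g_i(x)^T\Delta x=z_i(1-2t_i),\tag{3}$$

$$\bar\lambda_i=(1-t_i)\lambda_i,\qquad \bar z_i=t_i^2z_i\qquad(i>m).\tag{4}$$

For $i\le m$ we set $z_i=0$, so the right side of (3) vanishes. These equations give a linear system for $\Delta x$, $t$ and $\bar\lambda_1,\dots,\bar\lambda_m$. By the standard conditions it is nonsingular near the solution when $B$ is near $\nabla_x^2\ell(x^*,\lambda^*)$.

*Newton's method* takes $B=\nabla_x^2\ell(x,\lambda)$. A *secant method* uses any update satisfying

$$\bar B\Delta x=\nabla_x\ell(\bar x,\bar\lambda)-\nabla_x\ell(x,\bar\lambda).$$

Eliminating $\Delta x$ and $t$ gives the method defined by formulas (37)–(41) of Tapia (1980). A factor $2$ is lost in his (45), and as a result his printed (48) reads $\bar z_i=(1-2t_i)^2z_i$. We use the formula that follows from his derivation. The printed one does not even give local convergence: for $f=\frac12(x+1)^2$ and $g=-x$, it fixes $(x,z,\lambda)=(-z,z,1-z)$ for every small $z>0$.

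### Measures of Error:

Put $w=(x,z,\lambda)$ with $z\ge0$, and $w^*=(x^*,-g(x^*),\lambda^*)$. Using maximum norms, define

$$e=\|w-w^*\|,\qquad a=\max_{i\in A}z_i,\qquad \eta=\frac{\|(B-\nabla_x^2\ell(x^*,\lambda^*))\Delta x\|}{\|\Delta x\|}.$$

We take $a=0$ if $A$ is empty and $\eta=0$ if $\Delta x=0$. The subscript $k$ counts iterations. The condition $\eta_k\to0$ is that of Dennis and Moré (1974), and Newton's method has $\eta_k=O(e_k)$. We write $\alpha_k\asymp\beta_k$ if each is bounded by a constant multiple of the other, and $\alpha_k\sim\beta_k$ if their ratio tends to one.

### Earlier Work:

Theorem 2 of Tapia (1980) asserts that locally $e_{k+1}=O(e_k^2)$ for Newton's method and $e_{k+1}=o(e_k)$ for secant methods. Its proof invokes the theory for equality constraints, which measures the error in $(x,y,\lambda)$. The change from $y$ to $z$ is singular at every active constraint. It preserves R-quadratic and R-superlinear convergence but, as we shall see, not their Q counterparts. We do not dispute the theorem's remaining, norm-dependent assertion of Q-linear convergence for finite differences.

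Armand and Orban (2012), Fukuda and Fukushima (2017) and Ding and Wright (2025) study the optimality conditions and practical behavior of squared slacks. We know of no earlier counterexample to the two assertions above.

The closest examples concern other methods. Byrd (1985) and Yuan (1985) showed that projected Hessian methods can be only two-step Q-superlinear. Wu, Wang and Hu (2026) found a curve of starts from which stabilized successive quadratic programming (SQP) is not Q-superlinear in $x$, although it remains Q-quadratic in $(x,\lambda)$. Here the rate is lost in $(x,\lambda)$ as well, with the exact Hessian and no stabilization. By contrast, exact-Hessian SQP applied directly to (1) is Q-quadratic in $(x,\lambda)$ and Q-superlinear in $x$; see Izmailov and Solodov (2014).

## UPPER BOUNDS

The following lemma shows that an active slack enters the next error linearly.

**Lemma 1.** There is a constant $C$ such that every step (2)–(4) with $e,\bar e,\eta$ sufficiently small satisfies

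$$\bar e\le C(a+\eta e+e^2),\qquad a\le C(\bar e+e^2),\qquad \bar a\le Cae^2.\tag{5}$$

If $g_i$ is convex for each $i\in A$, then also $a\le C\bar e$.

**Proof.** Let $N$ be the set of inactive inequalities, and put

$$F(w)=\big(\nabla_x\ell(x,\lambda),\ g(x)+z,\ z_A,\ \lambda_N\big).$$

The standard conditions make $F'(w^*)$ nonsingular, so $\|F(\bar w)\|\asymp\bar e$.

Let $d=e+\bar e$. By (2), $\nabla_x\ell(\bar x,\bar\lambda)=O(\eta d+d^2)$. By (3) and (4),

$$g_i(\bar x)+\bar z_i=R_i+z_i(1-t_i)^2,\tag{6}$$

where $R_i=g_i(\bar x)-g_i(x)-\nabla g_i(x)^T\Delta x=O(d^2)$.

For $i\in A$, (4) gives $t_i=O(d)$, and hence $\bar z_i=O(ad^2)$. For $i\in N$, (3) gives $2z_i(1-t_i)=O(d)$ with $z_i$ bounded away from zero. Thus both $\bar\lambda_i$ and the right side of (6) are $O(d^2)$.

Altogether $\bar e=O(a+\eta d+d^2)$. Absorbing the terms in $\bar e$ proves the first inequality. Since $a\le e$, we have $d=O(e)$, which proves the third. The second follows from (6) for $i\in A$. So does the last assertion, because convexity gives $R_i\ge0$. ∎

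**Theorem 1.** Suppose that the iterates (2)–(4) converge to $w^*$ and that $\eta_k\to0$.

(i) We have $e_{k+2}=o(e_k)$. Moreover, $e_{k+1}=o(e_k)$ if and only if $a_k=o(e_k)$.

(ii) For Newton's method and each fixed $j\ge1$,

$$e_{k+j}=O\big(e_k^{2^{j-1}}\big).\tag{7}$$

Moreover, $e_{k+1}=O(e_k^2)$ if and only if $a_k=O(e_k^2)$.

(iii) If $g_i$ is convex for each $i\in A$, the convergence is Q-superlinear, with

$$e_{k+1}=O\big((\eta_k+e_k+e_{k-1}^2)\,e_k\big).\tag{8}$$

**Proof.** Both equivalences follow from the first two inequalities in (5). Also $e_{k+1}=O(e_k)$ and $a_{k+1}=O(e_k^3)$, so a further application of (5) gives $e_{k+2}=o(e_k)$.

For Newton's method put $b_k=a_k+e_k^2=O(e_k)$. Then $e_{k+1}=O(b_k)$ and $b_{k+1}=O(b_k^2)$, which gives (7).

In the convex case $a_k=O(a_{k-1}e_{k-1}^2)=O(e_ke_{k-1}^2)$, which gives (8). ∎

Q-quadratic convergence would give the exponent $2^j$ in (7). Thus at most one iteration is lost over any fixed number of steps. Theorems 4 and 5 show that (7) and (8) are attained.

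## LOWER BOUNDS

### Quadratic Programs:

Let $H$ be symmetric and $c>0$, and consider

$$\text{minimize } c^Tx+\tfrac12x^THx\quad\text{subject to}\quad g(x)=-x\le0,\qquad x\in R^2.\tag{9}$$

The standard conditions hold at $w^*=(0,0,c)$. For Newton's method, $\bar w$ and $t$ are rational functions of $w$, holomorphic near $w^*$, and $t(w^*)=0$. Apply the usual local theorem for Newton's method in the variables $(x,y,\lambda)$. It shows that sufficiently close starts, real or complex, give iterates that stay in any prescribed neighborhood of $w^*$ and satisfy $\sum e_k<\infty$.

For $k\ge1$, equations (2) and (3) read

$$\lambda_k=c+Hx_k,\qquad x_{i,k}=-z_{i,k-1}(1-2t_{i,k-1}).\tag{10}$$

Consequently

$$\|x_k\|\asymp\|(x_k,\lambda_k-c)\|\asymp e_k\asymp a_{k-1}.\tag{11}$$

Our conclusions for (9) therefore hold equally in $x$, in $(x,\lambda)$ and in $(x,z,\lambda)$.

Substituting (10) into $t_{i,k}=(\lambda_{i,k}-\lambda_{i,k+1})/\lambda_{i,k}$ gives

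$$z_{i,k+1}=z_{i,k}\Big(\sum_j H_{ij}\,u_{j,k}\,z_{j,k-1}\big/\lambda_{i,k}\Big)^2\qquad(k\ge1),\tag{12}$$

where $u_{j,k}=1-2t_{j,k-1}-t_{j,k-1}^2(1-2t_{j,k})$. Both $u_{j,k}$ and $\lambda_{i,k}/c_i$ are fixed holomorphic functions of $w_{k-1}$, equal to one at $w^*$.

**Theorem 2.** Apply Newton's method to

$$\text{minimize } x_1+x_2+x_1x_2\quad\text{subject to}\quad x\ge0.$$

For every start near $w^*$ outside the zero set of a nonzero analytic function,

$$\limsup_{k\to\infty}\ 2^{-k/2}\log\frac{e_{k+1}}{e_k^2}>0.$$

In particular, Q-quadratic convergence fails from almost every nearby start.

**Proof.** Neither $t_i$ vanishes identically, since $t_i(0,0,\lambda)=1-1/\lambda_i$. Exclude the starts at which $z_1z_2t_1t_2=0$. By (12), all slacks then remain positive. Put

$$s_k=\log(z_{1,k}z_{2,k}),\qquad d_k=\log(z_{1,k}/z_{2,k}).$$

Equation (12) becomes

$$s_{k+2}=s_{k+1}+2s_k+\varphi(w_k),\qquad d_{k+2}=d_{k+1}-2d_k+\psi(w_k),$$

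with $\varphi,\psi$ holomorphic and zero at $w^*$. The first recurrence says that $s_{k+1}-2s_k$ is multiplied by $-1$ at each step, up to a summable error. It is therefore bounded. Since $\log a_k=\frac12(s_k+|d_k|)$,

$$\log(a_{k+1}/a_k^2)=\tfrac12|d_{k+1}|-|d_k|+O(1).\tag{13}$$

Let $\omega=\frac12(1+i\sqrt7)$, so that $\omega(1-\omega)=2$ and $|\omega|=\sqrt2$. The numbers $v_k=d_{k+1}-(1-\omega)d_k$ satisfy

$$v_{k+1}=\omega v_k+\psi(w_k),\qquad \operatorname{Im}v_k=\tfrac{\sqrt7}2d_k.$$

Hence

$$\omega^{-k}v_k\to V=v_0+\sum_{j\ge0}\omega^{-j-1}\psi(w_j).$$

Here $\operatorname{Im}V=\frac{\sqrt7}2(d_0+h(w_0))$, where

$$h(w_0)=\tfrac2{\sqrt7}\sum_{j\ge0}\operatorname{Im}(\omega^{-j-1})\,\psi(w_j).$$

This series converges uniformly on a complex neighborhood of $w^*$, so $h$ is analytic. Thus $V=0$ only at zeros of the nonzero analytic function $z_2-z_1\exp h$. Exclude these starts too.

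The number $\omega^2/2$ has minimal polynomial $2X^2+3X+2$, so it is not a root of unity. Therefore $\arg\omega$ is an irrational multiple of $\pi$, and $\arg(V\omega^k)\to0$ along a subsequence. On that subsequence $d_k=o(2^{k/2})$ and $d_{k+1}\sim|V|2^{k/2}$. Now use (13) and (11). ∎

For convex objectives we use an attracting cycle of the slack ratio $z_1/z_2$. Li, Jiang and Hong (2026) likewise use a cycle of normalized errors to obtain lower bounds on an open set for the Barzilai–Borwein method.

**Lemma 2.** The recurrence

$$\tau_{k+2}=\tau_{k+1}-\tfrac{23}{20}+1/\tau_k\tag{14}$$

has an orbit of period eight in $(\frac15,4)$ with $\tau_0\tau_2\tau_4\tau_6<\tau_1\tau_3\tau_5\tau_7$. At this orbit the derivative of the return map $P(\tau_0,\tau_1)=(\tau_8,\tau_9)$ has spectral radius less than one.

**Proof.** Start from the exact point $P_0=(3.929626,\,3.068611)$. Its iterates, rounded to six decimals, are as follows.

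| $k$ | $\tau_k$ | $b_k$ | upper bound for $m_k$ |
|---|---|---|---|
| 0 | 3.929626 | 0.07 | 2 |
| 1 | 3.068611 | 0.11 | 1 |
| 2 | 2.173088 | 0.22 | 1.14 |
| 3 | 1.348968 | 0.56 | 1.25 |
| 4 | 0.659143 | 2.31 | 1.51 |
| 5 | 0.250450 | 16 | 2.21 |
| 6 | 0.617572 | 2.63 | 5.67 |
| 7 | 3.460380 | 0.09 | 40.9 |
| 8 | 3.929626 | | 55.8 |
| 9 | 3.068612 | | 59.5 |

Here $m_0=2$, $m_1=1$ and $m_{k+2}=m_{k+1}+b_km_k$. With $r=10^{-5}$, the table gives $m_k\le12\tau_k$ and $b_k\ge((1-12r)\tau_k)^{-2}$ for $k\le7$.

Use the norm $\max(|u|/2,|v|)$ for pairs $(u,v)$. Let $\tau'_k$ be an orbit starting within $r$ of $P_0$. The differences $\delta_k=\tau'_k-\tau_k$ satisfy

$$\delta_{k+2}=\delta_{k+1}-\delta_k/(\tau_k\tau'_k).$$

By induction, $|\delta_k|\le m_kr\le12r\tau_k$ for $k\le7$.

The linearized recurrence $\delta_{k+2}=\delta_{k+1}-\tau_k^{-2}\delta_k$ gives, to within $10^{-3}$ in each entry,

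$$P'(P_0)=\begin{pmatrix}0.081&-0.806\\0.052&-0.437\end{pmatrix}.$$

Its induced norm is below $0.55$.

Applied to a unit vector, $P'$ yields polynomials of degree at most one in each of $\tau_0^{-2},\dots,\tau_7^{-2}$. In each polynomial the absolute values of the terms sum to at most $m_9<60$. On the ball of radius $r$ about $P_0$, each term changes by a relative amount at most $(1-12r)^{-16}-1<0.002$. Hence $\|P'\|\le0.67$ on this ball.

Since $\|P(P_0)-P_0\|<10^{-6}$, the map $P$ contracts the ball into itself. The even and odd products in the table are $3.476\ldots$ and $3.587\ldots$. At the fixed point they differ from these values by less than $0.003$. ∎

**Theorem 3.** There is a nonempty open set of problems (9) with $H$ positive definite, each having an open set of starts, with $w^*$ in its closure, from which Newton's method converges and

$$e_{k+1}/e_k^2\ge\Gamma^k\quad\text{for all large odd }k.$$

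Here $\Gamma>1$ depends only on the problem.

**Proof.** For $\kappa>0$ define

$$\gamma_i(\tau)=\frac{H_{i1}+H_{i2}\exp(-\kappa\tau)}{c_i},\qquad \Phi(\tau)=\frac2\kappa\log\left|\frac{\gamma_1(\tau)}{\gamma_2(\tau)}\right|.$$

First take

$$H=\begin{pmatrix}1+\kappa^2/2&-1\\-1&1\end{pmatrix},\qquad c=\big(1,\ \exp(-23\kappa/40)\big).$$

Then $H$ is positive definite, neither $\gamma_i$ vanishes on $[\frac15,4]$, and

$$\Phi(\tau)=-\frac{23}{20}+\frac2\kappa\log\Big(1+\frac{\kappa^2}{2(1-\exp(-\kappa\tau))}\Big).$$

As $\kappa\to0$, we have $\Phi(\tau)\to-\frac{23}{20}+1/\tau$ and $\gamma_1(\tau)/\kappa\to\tau$ in $C^1[\frac15,4]$. By Lemma 2, for small $\kappa$ the recurrence $\tau_{k+2}=\tau_{k+1}+\Phi(\tau_k)$ has an eight-cycle $\tau_j^*$ in $(\frac15,4)$ whose return map is a local contraction, and

$$\Pi=\prod_{j=0}^3\frac{\gamma_1(\tau_{2j+1}^*)}{\gamma_1(\tau_{2j}^*)}>1.$$

Fix such a $\kappa$. These properties persist for all nearby $(H,c)$.

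For the Newton iterates, put $\tau_k=\kappa^{-1}\log(z_{1,k}/z_{2,k})$. While these numbers lie in $[\frac15,4]$, equation (12) gives

$$\tau_{k+2}=\tau_{k+1}+\Phi(\tau_k)+O(e_k).$$

Eight steps thus differ from a contraction by an error that is uniformly small when $e_0$ is small, and that tends to zero with $k$. Hence $\tau_k-\tau_k^*\to0$ whenever $e_0$ is small and $(\tau_0,\tau_1)$ is near $(\tau_0^*,\tau_1^*)$.

These conditions on $w_0$ are open. To meet them arbitrarily near $w^*$, choose small positive vectors $z_0$ and $t_0$ whose component ratios give $\tau_0^*$ and $\tau_1^*$. Define the next $x$ and $\lambda$ by (10), and set $\lambda_{i,0}=\lambda_{i,1}/(1-t_{i,0})$ and $x_0=z_0$. Then (2)–(4) hold for the first step.

Finally let $q_k=z_{1,k}/z_{1,k-1}^2$. By (11), $q_k\asymp e_{k+1}/e_k^2$. By (12), $q_{k+1}q_k\sim\gamma_1(\tau_{k-1}^*)^2$. It follows that $q_{k+8}/q_k\to\Pi^2$ through odd $k$. Any $\Gamma\in(1,\Pi^{1/4})$ will do. ∎

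### Loss of Q-Superlinear Convergence:

By Theorem 1(iii), the preceding examples are still Q-superlinear. To lose this property we need a nonconvex constraint function. For $K\ge1$ consider, on $x>0$,

$$\text{minimize } \tfrac K3x^3\quad\text{subject to}\quad g(x)=\tfrac12(1-x^2)\le0.\tag{15}$$

Here $w^*=(1,0,K)$. Given a feasible $x_0>1$, we start with the true slack $z_0=-g(x_0)$ and the least squares multiplier $\lambda_0=Kx_0$.

**Theorem 4.** With this initialization, Newton's method for (15) converges for every $x_0>1$. For each $x_0$ in a dense $G_\delta$ subset of $(1,\infty)$, there is a subsequence of indices $k$ along which

$$e_{k+j}\sim2K(e_k/2)^{2^{j-1}}\quad\text{for every fixed }j\ge1,\tag{16}$$

$$|x_k-1|=O(|x_{k+1}-1|^M)\quad\text{for every fixed }M.\tag{17}$$

Thus every exponent in (7) is best possible, and $\limsup e_{k+1}/e_k\ge K$. In $x$ and in $(x,\lambda)$, the quotients of successive errors are unbounded.

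**Proof.** Put $\zeta_k=x_k+iy_k$, with $y_0=\sqrt{2z_0}$. We claim that

$$\lambda_k=Kx_k,\qquad \zeta_{k+1}=\tfrac12(\zeta_k+1/\zeta_k).\tag{18}$$

Suppose $\lambda=Kx$ and $x>0$. Then $B=Kx$, and the linear system for $(\Delta x,t)$ has determinant $2Bz+\lambda x^2>0$. Set $t=\frac12(1-|\zeta|^{-2})$. The step in (18) is $\bar x=(1-t)x>0$, $\bar y=ty$, $\bar\lambda=K\bar x$, so (4) holds. Equation (2) is the identity

$$Kx(\bar x-x)+Kx^2-K\bar xx=0,$$

and both sides of (3) equal $y^2/(2|\zeta|^2)$. This proves the claim.

The method is therefore the complex Newton iteration for $\zeta^2=1$. The classical substitution $W=(\zeta-1)/(\zeta+1)$ of Schröder and Cayley (see Cayley (1879)) gives $W_k=W_0^{2^k}$. Since $|W_0|<1$, the iterates converge. Also

$$\zeta_k-1=\frac{2(W_k-|W_k|^2)}{|1-W_k|^2}.\tag{19}$$

The angle $\arg W_0=\operatorname{arccot}y_0$ is strictly monotone in $x_0$. Let $J\subset(1,\infty)$ be a compact interval with interior. For large $k$, the point $W_k$ makes a full turn about zero as $x_0$ crosses $J$. Hence $\operatorname{Re}W_k=|W_k|^2$ for some $x_0\in J$.

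For this start, (19) shows that $(x_k,\lambda_k)$ is exactly $(x^*,\lambda^*)$. Moreover $W_k^2/|W_k|^2\to-1$ as $k\to\infty$, uniformly over such starts in $J$. Thus, for fixed $j\ge1$,

$$e_k=z_k\sim2|W_k|^2,\qquad e_{k+j}\sim K|x_{k+j}-1|\sim2K|W_k|^{2^j}.$$

For each positive integer $M$, let $U_M$ be the set of $x_0$ for which some $k\ge M$ has both of these properties:

- $|x_k-1|<|x_{k+1}-1|^M$;
- for $1\le j\le M$, the ratio of the two sides of (16) differs from one by less than $1/M$.

Each $U_M$ is open, and we have just shown that it is dense. By Baire's theorem, $\bigcap_MU_M$ is the required set. ∎

### Secant Methods and Convex Problems:

The next two examples are perturbations of the problem of minimizing $\frac12(x+1)^2$ over $x\ge0$. In both, $w^*=(0,0,1)$ and $\nabla_x^2\ell(x^*,\lambda^*)=1$.

**Theorem 5.**

(i) There is a $C^\infty$ problem in one variable, with one inequality, and a sequence $w_k\to w^*$ such that $e_{2k+1}\sim e_{2k}$. This sequence is generated by Newton's method and also by every secant method started with the exact Hessian.

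(ii) Let $\mu$ be any positive function with $\mu(s)\to0$ as $s\to0$. There is a strongly convex $C^\infty$ objective in one variable, with the constraint $-x\le0$, and a Newton sequence $w_k\to w^*$ such that

$$e_{2k+1}\sim e_{2k}e_{2k-1}^2,\qquad e_{2k+1}\ge\mu(e_{2k})\,e_{2k}\quad\text{for all large }k.$$

Tails of these sequences give starts arbitrarily close to $w^*$. Part (ii) shows that (8) is attained, and that convexity guarantees no Q-order greater than one.

**Proof.** We construct the iterates first. Take $\sigma_0>0$ small and $0<\sigma_{k+1}\le\exp(-1/\sigma_k)$. For $v\in[\frac12,2]^{\mathbb N}$ define

$$t_{2k}=\frac{\sqrt{\sigma_{k+1}/\sigma_k}}{v_k\sigma_k},\qquad t_{2k+1}=-v_k\sigma_k,\qquad \lambda_k=\prod_{j\ge k}(1-t_j)^{-1},$$

$$z_{2k}=\sigma_k,\qquad z_{2k+1}=\frac{\sigma_{k+1}}{v_k^2\sigma_k^2},\qquad p_k=z_k(1-2t_k).$$

Then (4) holds for every $v$. We require in addition that

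$$\lambda_{2k+1}-1+p_{2k}=\lambda_{2k+2}-1+p_{2k+1},\tag{20}$$

and call the common value $h_k$. Condition (20) is equivalent to

$$v_k=\big[1-2t_{2k}-t_{2k}^2(1-2t_{2k+1})\big]/\lambda_{2k+1}.$$

The right side is $1+O(\sigma_k)$ uniformly in $v$, and is continuous in the product topology. For small $\sigma_0$ it defines a self-map of the compact convex set $[\frac12,2]^{\mathbb N}$. The Schauder–Tychonoff theorem supplies a fixed point. For it, $v_k\to1$ and

$$1-\lambda_{2k}\sim1-\lambda_{2k+1}\sim p_{2k}\sim\sigma_k,\qquad p_{2k+1}\sim\sigma_{k+1}/\sigma_k^2.\tag{21}$$

If $\sigma_0$ is small, all ratios implied in (21) lie in $[0.9,1.1]$ for every $k$. The right side of (20) gives $h_k=O(\sigma_{k+1}/\sigma_k^2)$, which is $O(\sigma_k^M)$ for every $M$.

Fix a $C^\infty$ function $\chi$ supported in $[-2,-\frac12]$ and equal to one on $[-1.2,-0.8]$.

(i) Put

$$f(x)=\tfrac12(x+1)^2,\qquad g(x)=-x+\sum_{k\ge0}h_k\,\chi(x/\sigma_k).$$

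The summands have disjoint supports. By the bound on $h_k$, their sum is $C^\infty$, with all derivatives zero at the origin.

Set $x_k=\lambda_k-1$. By (21), $g(x)=-x+h_k$ near both $x_{2k}$ and $x_{2k+1}$. Thus $g'=-1$ and $g''=0$ at every iterate, and both Newton's method and the secant equation give $B=1$.

Equation (2) now reads $\lambda_{j+1}=1+x_{j+1}$, which holds by definition. Equation (3) reads $x_{j+1}+p_j=h_{\lfloor j/2\rfloor}$, which is (20). Finally, (21) gives $e_{2k}\sim e_{2k+1}\sim\sigma_k$.

(ii) Put $g(x)=-x$ and

$$f'(x)=1+x+\sum_{j\ge1}h_{\lfloor j/2\rfloor}\,\chi(x/p_{j-1}).$$

The supports are again disjoint. Since $p_{j-1}\ge\frac12\sigma_{\lfloor j/2\rfloor}$, the sum is $C^\infty$ with all derivatives zero at the origin. For small $\sigma_0$ we have $f''\ge\frac12$.

Keep $z_j$ and $\lambda_j$, but now set $x_j=-p_{j-1}$ for $j\ge1$. Then (3) holds and $f''(x_j)=1$. Equation (2) reads $\lambda_{j+1}=1-p_j+h_{\lfloor j/2\rfloor}$, which is again (20). By (21),

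$$e_{2k}\sim\sigma_k/\sigma_{k-1}^2,\qquad e_{2k+1}\sim\sigma_k.$$

This proves the first relation. For the second, choose each $\sigma_k$ at the outset so small that $\mu(s)\le\sigma_{k-1}^3$ for $0<s\le2\sigma_k/\sigma_{k-1}^2$. ∎

### Resetting the Slacks:

Formula (54) of Tapia (1980) proposes to follow each step with the replacement

$$\bar z_i=-g_i(\bar x)\quad\text{whenever } i>m\text{ and }g_i(\bar x)<0.\tag{22}$$

The Newton sequences above are all R-quadratic. With (22), the loss of one iteration can recur at every second step.

**Theorem 6.** Consider (2)–(4) followed by (22).

(i) Newton's method is locally convergent, with $e_{k+2}=O(e_k^2)$. Its R-order is therefore at least $\sqrt2$.

(ii) Suppose there is one variable and one constraint, an active inequality with $g''(x^*)<0$. Then there is $\delta>0$ with the following property. Let $x_0$ be strictly feasible and sufficiently close to $x^*$, let $z_0=-g(x_0)$, and let $|\lambda_0-\lambda^*|\le\delta\sqrt{z_0}$. Newton's method, and every secant method with $|B_0-\nabla_x^2\ell(x^*,\lambda^*)|\le1$, converges with

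$$e_{2k+1}\asymp e_{2k},\qquad e_{2k+2}\asymp e_{2k}^2\qquad(k\ge1).$$

The R-order is exactly $\sqrt2$.

**Proof.** (i) Near $w^*$ the step equations are nonsingular, so $\bar e=O(e)$ and Lemma 1 applies. The reset changes $\bar z_i$ by $|g_i(\bar x)+\bar z_i|=O(\bar e)$. Hence $\bar e=O(a+e^2)$ still holds afterwards.

If an active slack is reset, its new value is

$$-g_i(\bar x)=-z_i(1-2t_i)-R_i\le-R_i=O(e^2),$$

since $t_i<\frac12$. Thus $\bar a=O(e^2)$ with or without a reset. These estimates give $e_{k+1}=O(e_k)$ and $e_{k+2}=O(e_k^2)$, and hence local convergence.

(ii) Put $\varepsilon=z_0$ and $\kappa=-g''(x^*)/(2g'(x^*)^2)>0$. The constants below do not depend on $\delta\le1$, and $o(1)$ refers to $\varepsilon\to0$.

The system for $(\Delta x,t)$ has determinant $2Bz+\lambda g'(x)^2$, which is bounded away from zero. Since $x_0-x^*=O(\varepsilon)$, we get $t_0=O(\delta\sqrt\varepsilon+\varepsilon)$. Equation (3) gives $x_1-x_0=O(\varepsilon)$, and then (2) gives $\lambda_1-\lambda^*=O(\varepsilon)$. Moreover

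$$g(x_1)=\varepsilon(1-2t_0)+O(\varepsilon^2)=\varepsilon(1+o(1))>0.$$

So there is no reset. We have $e_1\asymp\varepsilon$ and $z_1=O(\delta^2\varepsilon^2+\varepsilon^3)$.

For either method $B_1=\nabla_x^2\ell(\xi,\lambda_1)$ for some $\xi$ between $x_0$ and $x_1$; for a secant method this is the mean value theorem. Thus $\eta_1=O(\varepsilon)$ and $t_1=O(\varepsilon)$. By (3), $x_2-x_1=-(1+o(1))\varepsilon/g'(x^*)$, and Taylor's theorem gives

$$g(x_2)=z_1(1-2t_1)-(\kappa+o(1))\varepsilon^2.$$

Choose $\delta$ small, and then $\varepsilon$ small. The slack is now reset to a value $z_2\in[\frac12\kappa\varepsilon^2,2\kappa\varepsilon^2]$. By Lemma 1, $|\lambda_2-\lambda^*|=O(\varepsilon^2)\le\delta\sqrt{z_2}$, and so $e_2\asymp z_2$. Also $B_2-\nabla_x^2\ell(x^*,\lambda^*)=O(\varepsilon)$.

The hypotheses therefore hold again at $k=2$. Induction proves the stated relations, and these give $-\log e_k\asymp2^{k/2}$. ∎

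## Summary.

Under the standard conditions, squared slack Newton iterates are R-quadratic but need not be Q-quadratic, or even Q-superlinear, in $(x,z,\lambda)$. The best general exponent over $j$ steps is $2^{j-1}$. Convex active constraints restore Q-superlinear convergence, but guarantee no higher Q-order. Convergent secant iterates satisfying the Dennis–Moré condition are two-step Q-superlinear, and need not be one-step Q-superlinear. With the reset (22), the worst-case R-order of Newton's method is $\sqrt2$.

Without the reset, our failures of Q-quadratic convergence occur on sets of positive measure. We make no such claim for the failures of Q-superlinear convergence, and the examples of Theorem 5 are smooth but not analytic.
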